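# Panel Data Models with Random First Stages: Overidentification and the Limits of Bias Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies moments of the random coefficients in a linear panel model with endogenous regressors, when the first stage is itself a random coefficient with a bounded density. Almost every individual is then identified, but some are identified arbitrarily weakly. With $n$ individuals, $T$ periods, $d$ regressors and $k$ instruments, we show that the minimax rate is
$$n^{-1/2}+\{T\min(T,\log n)\}^{-(k-d+1)/2}.$$
Inference can proceed as if the coefficients were observed if and only if $n=o\{(T\log T)^{k-d+1}\}$. Each overidentifying restriction therefore multiplies the admissible number of individuals by $T\log T$. In just identified panels with $n$ proportional to $T$, the average of the individual IV estimators can have a Cauchy component in its limit, and our estimator removes it. For the mean of a single coefficient we also find the exact asymptotic minimax risk. With one instrument, it is determined by the Hörmander–Bernhardsson constant.

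## 1. Introduction

This paper asks how much of the incidental parameter bias can be removed when the strength of the instruments varies freely across individuals. The quantities of interest are the mean and other moments of a vector of random coefficients. Fernández-Val and Lee (2013) (FL hereafter) estimate them by averaging individual GMM estimators and subtracting a bias of order $T^{-1}$. Their theory requires identification to be uniform over individuals. In their leading example, however, the first stage slope is normally distributed, so a fraction of order $T^{-1/2}$ of the individuals has a weak instrument. FL note the sensitivity to weak instruments and leave it aside.

We keep the first stage random and leave its relation to the coefficients unrestricted. The answer then depends on
$$q=k-d+1,$$
the number of overidentifying restrictions plus one. The irreducible error is of order $\{T\min(T,\log n)\}^{-q/2}$, and the widest identified set with $T$ periods has length of order $T^{-q}$. The estimator that attains these orders needs no knowledge of the error distributions, of the signs of the first stages, or of which individuals are weak.

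Three features of the results stand out. First, overidentification, which is a source of bias in the expansions of FL, here determines how much bias can be removed. Second, the sequences $n/T\to\kappa^2$ used by FL are admissible in just identified models, but only by a logarithmic factor. Third, with one regressor the risk can be found exactly, by reduction to an extremal problem for band-limited functions.

The closest work on bias reduction is Bonhomme, Jochmans, Newey and Weidner (2026). They reduce the bias of moments of heterogeneous coefficients to any power of $T^{-1}$ when the inverse Jacobians are bounded and can be estimated. Our lower bound shows where all such corrections must stop without that assumption. Graham and Powell (2012) and Pesaran and Yang (2023) treat nearly singular individual designs in short panels with exogenous regressors. There the relevant determinant is observed, whereas our first stage is latent. For a single IV equation, Hirano and Porter (2015) rule out unbiased estimation, and Andrews and Armstrong (2017) recover it under a known first stage sign and normal errors with known covariance. The number $q$ is also the order of the first infinite moment of 2SLS (Kinal, 1980).

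Our methods build on work on nonsmooth functionals. Unbiased estimation of a polynomial approximation, paired with moment matching lower bounds, goes back to Lepski, Nemirovski and Spokoiny (1999). Cai and Low (2011) obtained an exact constant in this way. Jin (2008) and Zhou and Li (2019) use band-limited approximations in Gaussian models. The scale $\{T\min(T,\log n)\}^{-1/2}$ appears in the analysis of binomial mixtures by Vinayak, Kong, Valiant and Kakade (2019).

Section 2 revisits the example of FL. Section 3 introduces the model and estimators. Section 4 gives the rates and the threshold for inference, and Section 5 gives the exact risk. Section 6 concludes. The proofs are in the Appendix.

## 2. Motivating example

Consider the model of Section 2.1 of FL,
$$y_{it}=\alpha_{0i}+\alpha_{1i}x_{it}+\epsilon_{it},\qquad x_{it}=\Pi_{0i}+\Pi_i z_{it}+v_{it}.$$
Let $z_{it}$ be i.i.d. standard normal. Let $(\epsilon_{it},v_{it})$ be i.i.d. centered normal, with $\mathrm{Var}(\epsilon_{it})=\sigma_\epsilon^2$ and covariance $\sigma_{\epsilon v}$. The instruments, the errors and the i.i.d. vectors of individual effects are mutually independent.

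Let $\hat\alpha_1$ be the average of the individual IV slopes. The higher-order bias of the $i$th slope is $\beta_i/T$, with $\beta_i=-\sigma_{\epsilon v}/\Pi_i^2$.

**Proposition 1 (Average of IV estimators).** *Suppose that $\alpha_{1i}$ has mean $\alpha_1$, variance $V$ and a finite fourth moment, and that $\Pi_i$ has a Lipschitz density $f$ with $f(0)>0$. If $n/T\to\kappa^2\in(0,\infty)$, then*
$$\sqrt n(\hat\alpha_1-\alpha_1)\to_d V^{1/2}\mathsf N+\kappa\sqrt{2\pi}\,\sigma_\epsilon f(0)\,\mathsf C,$$
*where $\mathsf N$ and $\mathsf C$ are independent standard normal and standard Cauchy variables. If $\sigma_{\epsilon v}\ne0$, then $\hat\alpha_1-(nT)^{-1}\sum_i\beta_i$ is inconsistent.*

The proposition covers jointly normal effects. It does not conflict with the theorems of FL, whose identification condition excludes this case.

An analyst who knew the $\Pi_i$ could discard the individuals with $|\Pi_i|$ of order $T^{-1/2}$. Under Roy selection their coefficients may be atypical, so this can create a bias of order $T^{-1/2}$, which is the order of the standard error. To restore the normal limit uniformly, an estimator must learn about individuals whose first stages are smaller than their own standard errors.

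## 3. The Model and Estimators

Each individual has a type, which consists of $\alpha_i\in\mathbb R^d$ and the law of the individual's time series. As in FL, $E$ denotes expectation given the type and $\bar E$ denotes expectation over types. We write $\mathbb E=\bar EE$, and $\mathrm{Var}_i$ for the variance given the type. The model is
$$y_{it}=x_{it}'\alpha_i+\epsilon_{it},\qquad E[z_{it}\epsilon_{it}]=0,$$
with $z_{it}\in\mathbb R^k$ and $k\ge d$. Define
$$W_{it}=z_{it}(y_{it},x_{it}'),\qquad \Pi_i=E[z_{it}x_{it}'],\qquad m_i=E[W_{it}]=(\Pi_i\alpha_i,\Pi_i).$$
We regard $W_{it}$ as a vector of dimension $D=k(d+1)$, and write $|\cdot|$ for the Euclidean norm of any array. The quantity of interest is $\bar\mu=\bar E[\mu(\alpha_i)]$.

**Condition 1 (Sampling).** *(i) Types and data are i.i.d. across $i$. (ii) Given the type, the data are i.i.d. over $t$. (iii) $\mathrm{Var}_i(W_{it})\le\sigma^2I$.*

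**Condition 2 (Heterogeneity).** *(i) $|\alpha_i|\le1$ and $|\Pi_i|\le1$. (ii) $\Pi_i$ has a density on $\mathbb R^{k\times d}$ bounded by $M$. (iii) $\mu$ is $q+1$ times continuously differentiable on $\mathbb R^d$ and is not constant on the unit ball.*

Any other bounds in Condition 2(i) can be scaled to one. We take $M$ to be at least the uniform density on $\{|\Pi|\le1\}$, since otherwise the class is empty.

Let $s_i$ be the smallest singular value of $\Pi_i$. If $s_i\le t$, some column of $\Pi_i$ lies within $t\sqrt d$ of the span of the other $d-1$ columns. Integrating over that column first gives
$$\Pr(s_i\le t)\le Ct^q\qquad(t>0).\tag{3.1}$$
The upper bounds of Section 4 use Condition 2(ii) only through (3.1). They therefore apply with intercepts or other exogenous regressors whenever (3.1) holds. Instruments that are irrelevant for everyone do not raise the exponent in (3.1).

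The estimator is built in three steps.

**Smoothing.** Modify $\mu$ outside the unit ball so that it has compact support. Write $\Pi^+=(\Pi'\Pi)^{-1}\Pi'$ and set $g(\gamma,\Pi)=\mu(\Pi^+\gamma)$, with $g=0$ when $\Pi$ has deficient rank. Fix a real Schwartz function $K$ on $\mathbb R^D$ whose Fourier transform is supported in the unit ball and equals one near the origin. For a frequency $U\ge1$, let
$$G(m)=\int g(m-v/U)K(v)\,dv.$$

**Polynomial approximation.** Suppose that individual $i$ supplies $S$ vectors $X_{i1},\dots,X_{iS}$ with mean $m_i$. Under Condition 1 we take $S=T$ and $X_{it}=W_{it}$. Let $P$ be the Taylor polynomial of $G$ of degree $S$ at the origin.

**Unbiased estimation.** With $(S)_j=S(S-1)\cdots(S-j+1)$, define
$$\hat\mu_i=\sum_{j=0}^S\frac1{(S)_j}\sum_{t_1<\dots<t_j}\nabla^jP(0)[X_{it_1},\dots,X_{it_j}],\qquad \hat\mu=\frac1n\sum_{i=1}^n\hat\mu_i.\tag{3.2}$$
The same polynomial is used for every individual, and no sample matrix is inverted.

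We also allow for serial dependence of the kind considered by FL.

**Condition 3 (Mixing).** *Given the type, the data are stationary with strong mixing coefficients at most $C_0a^l$ at lag $l$, and $E|W_{it}|^{2+\delta}\le C_0$, for some $C_0$, $0<a<1$ and $\delta>0$.*

In this case we divide time into blocks of length $b=\lceil\log^2T\rceil$ and keep $S=\lfloor T/2b\rfloor$ alternate blocks. The vector $X_{ij}$ is the average of $W_{it}$ over the $j$th retained block, with each coordinate rounded at random, without bias, to an adjacent multiple of $1/T$.

## 4. Minimax Theory and Inference

Let $\mathcal P$ be the class of populations that satisfy Conditions 1 and 2. For the lower bounds in this section we take $\sigma^2\ge24D$. Let $\Delta_T$ be the supremum of the difference in $\bar\mu$ between two members of $\mathcal P$ that give the same distribution to $T$ periods of data.

**Theorem 1 (Minimax rate and identified set).** *Let $r_{nT}=n^{-1/2}+\{T\min(T,\log n)\}^{-q/2}$. There are constants $0<c<C<\infty$ such that, for all $n\ge2$ and $T\ge1$,*
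$$c\,r_{nT}\le\inf_{\tilde\mu}\sup_{\mathcal P}\{\mathbb E(\tilde\mu-\bar\mu)^2\}^{1/2}\le C\,r_{nT},\qquad cT^{-q}\le\Delta_T\le CT^{-q},$$
*where the infimum is over all estimators.*

The estimator resolves first stages down to size $1/U$. By (3.1), the individuals below that size contribute a bias of order $U^{-q}$. Raising $U$ beyond $\sqrt T$ inflates the variance by a factor exponential in $U^2/T$, but the inflation is concentrated on the weak individuals. Averaging over $i$ absorbs it until $U^2$ is of order $T\log n$. The degree of the polynomial imposes the other limit, $U\lesssim T$.

Let $V_\mu$ be the variance of $\mu(\alpha_i)$, and let $\hat V_\mu=n^{-1}\sum_i(\hat\mu_i-\hat\mu)^2$.

**Theorem 2 (Threshold for inference).** *Let $n\to\infty$ and $T=T_n\ge2$.*

*(i) Suppose that $n=o\{(T\log T)^q\}$. Assume Conditions 1 and 2, or Conditions 1(i), 2 and 3. Take $U^2=c_0T\log T$, with $c_0>0$ small enough in terms of the constants in the conditions. Then, uniformly over populations,*
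$$\sqrt n\Big(\hat\mu-\frac1n\sum_{i=1}^n\mu(\alpha_i)\Big)\to_p0,\qquad \hat V_\mu-V_\mu\to_p0.$$
*In particular, $\sqrt n(\hat\mu-\bar\mu)/\hat V_\mu^{1/2}\to_dN(0,1)$ whenever $V_\mu$ is bounded away from zero.*

*(ii) If $n/(T\log T)^q\not\to0$, there are two sequences in $\mathcal P$, with $V_\mu$ bounded away from zero, such that no estimator satisfies $\sqrt n(\tilde\mu-\bar\mu)/V_\mu^{1/2}\to_dN(0,1)$ along both.*

Part (i) recovers the limit in Corollary 4 of FL without uniform identification. With one regressor, the admissible range is $n=o(T\log T)$ for one instrument, $n=o(T^2\log^2T)$ for two, and so on.

The populations used in the lower bounds have bounded, mean zero data, a linear first stage, and $E[\epsilon_{it}\mid z_{it}]=0$. The bounds therefore persist if individual intercepts are added or mean independence is assumed. These populations also share one uniform distribution for $\Pi_i$, so knowing the distribution of the first stage would not improve the rates.

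## 5. Exact Minimax Risk

We now take $d=1$ and $\mu(\alpha)=\alpha$, so that $\Pi_i\in\mathbb R^k$ and $q=k$. We replace Condition 1(iii) by separate restrictions on the first stage noise and the structural error.

**Condition 4 (Noise).** *$\mathrm{Var}_i(z_{it}x_{it})\le\sigma^2I$ and $\mathbb E\exp|z_{it}\epsilon_{it}|\le C_0$, for some $\sigma>0$ and $C_0>1$.*

The second bound is unconditional, so it allows a rare group of individuals to have a large error variance. Let $\mathcal Q$ be the class of populations that satisfy Conditions 1(i)–(ii), 2 and 4.

With $\hat F(\omega)=\int F(x)e^{-\mathrm i\omega'x}dx$, define
$$\mathcal L_k=\inf\Big\{\int_{\mathbb R^k}|F|:\ F\text{ real and continuous},\ F(0)=1,\ \hat F(\omega)=0\text{ for }|\omega|>1\Big\}.$$
This number is finite and positive. Its reciprocal is the best constant in a Nikolskii inequality; see Dai, Gorbachev and Tikhonov (2021). For $k=1$, rescaling gives $\mathcal L_1=\pi/\mathscr C\approx5.8078$, where $\mathscr C=0.5409288219\ldots$ is the constant of Hörmander and Bernhardsson (1993). Bondarenko, Ortega-Cerdà, Radchenko and Seip (2025) identify the extremal function.

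**Theorem 3 (Exact risk for the mean coefficient).** *Suppose that $T\to\infty$ and $\log n/\log T\to\nu\in(k/2,\infty)$. Then*
$$\inf_{\tilde\mu}\sup_{\mathcal Q}\mathbb E(\tilde\mu-\bar\mu)^2=(1+o(1))\left[\frac1n+M^2\mathcal L_k^2\left\{\frac{\sigma^2}{T\log(nT^{-k/2})}\right\}^{k}\right].$$

The first term is the minimax risk when the $\alpha_i$ are observed. In the second, $nT^{-k/2}$ is the order of the number of weak individuals.

For $k=1$, the second term equals the worst-case squared bias from losing exactly those individuals with
$$\sqrt T\,|\Pi_i|/\sigma\le(\mathcal L_1/2)\big/\sqrt{\log(n/\sqrt T)}.$$
At the threshold $n\sim cT\log T$, the risk multiplied by $n$ converges to $1+2\mathcal L_1^2\,cM^2\sigma^2$, where $2\mathcal L_1^2\approx67.46$.

## 6. Conclusion

When the first stage is random, the degree of overidentification determines how large a cross section a panel of given length can support. We have found the rate for all $n$ and $T$, the threshold for standard inference, and the exact risk for a mean coefficient.

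The results are worst-case statements for linear models. In the least favorable populations, the mean coefficient oscillates rapidly with the first stage, so smoothness restrictions on selection may permit faster rates. Nonlinear moment conditions and the finite sample choice of $U$ remain to be studied.

## Appendix

Throughout, $c$ and $C$ are positive constants that may change from line to line. They do not depend on $n$, $T$, $U$, the order $j$ of a derivative, or the population within its class.

### A. Proof of Proposition 1

Drop the index $i$. The error of an individual IV slope is $\xi/(R\Pi+\eta)$, where $R^2=\sum_t(z_t-\bar z)^2$. The pair $(\xi,\eta)$ has the law of $(\epsilon_t,v_t)$ and is independent of $R$ and of the effects.

Fix a real $\tau$, and put $u=\tau\xi/(R\sqrt n)$, $h=\eta/R$ and
$$A=e^{\mathrm i\tau(\alpha_{1i}-\alpha_1)/\sqrt n}-1,\qquad B=e^{\mathrm iu/(\Pi+h)}-1.$$
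The characteristic function of $\sqrt n(\hat\alpha_1-\alpha_1)$ at $\tau$ is $(1+\mathbb EA+\mathbb EB+\mathbb EAB)^n$, and $n\mathbb EA\to-\tau^2V/2$.

Given $(\xi,\eta,R)$, the mean of $B$ is
$$-|u|\int_{\mathbb R}\Big(1-\cos\frac1x\Big)f(|u|x-h)\,dx+\mathrm iu\int_0^\infty\frac{\sin(u/x)}{u}\{f(x-h)-f(-x-h)\}\,dx.$$
Since $f$ is a Lipschitz density, both integrals are bounded and converge as $(u,h)\to0$. The first converges to $\pi f(0)$. Also $nu-\kappa\tau\xi\to0$ in $L^1$, because $\mathbb E[T/R^2]=T/(T-3)$. As $\mathbb E\xi=0$,
$$n\mathbb EB\to-\kappa|\tau|\pi f(0)\mathbb E|\xi|=-\kappa|\tau|\sqrt{2\pi}\,\sigma_\epsilon f(0).$$

Next, $\mathbb E|B|^{4/3}\le C\,\mathbb E\int\min(1,|u/x|)^{4/3}dx\le C/n$. Hölder's inequality gives $n|\mathbb EAB|\le Cn^{-1/4}$. This proves the limit.

Finally, the $\beta_i$ have a common sign and $\min_i|\Pi_i|=O_p(1/n)$. Hence $|(nT)^{-1}\sum_i\beta_i|\ge|\sigma_{\epsilon v}|/(nT\min_i\Pi_i^2)$ is bounded away from zero in probability, while $\hat\alpha_1$ is consistent. ∎

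### B. Bias and Variance of the Estimator

**Lemma 1.** *Let $P$ be any polynomial of degree at most $S$. Given the type, let the $X_{it}$ be i.i.d. with mean $m$ and finite variance, and put $\xi_t=X_{it}-m$. Then $\hat\mu_i$ in (3.2) satisfies*
$$E\hat\mu_i=P(m),\qquad \mathrm{Var}_i(\hat\mu_i)=\sum_{j=1}^S\frac{E\big(\nabla^jP(m)[\xi_1,\dots,\xi_j]\big)^2}{j!\,(S)_j}.$$

*Proof.* This is the decomposition of Hoeffding (1948). Consider
$$\sum_{j=0}^S\frac1{(S)_j}\sum_{t_1<\dots<t_j}\nabla^jP(m)[\xi_{t_1},\dots,\xi_{t_j}].$$
It is symmetric in the $X_{it}$ and affine in each of them. By Taylor's formula it equals $P(x)$ when all $X_{it}=x$. These properties determine it, because a symmetric multilinear form is determined by its diagonal. It therefore does not depend on $m$ and equals $\hat\mu_i$. Its terms with $j\ge1$ are centered and uncorrelated, and there are $(S)_j/j!$ of order $j$. ∎

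We will use the fact that $E|A[\xi_1,\dots,\xi_j]|^2\le v^j|A|^2$ for any array $A$ when $\mathrm{Var}_i(\xi_t)\le vI$.

**Lemma 2.** *Let $P$ be the polynomial of Section 3, with $1\le U\le S/11$. Let $m=(\Pi\alpha,\Pi)$, where $|\alpha|\le1$, $|\Pi|\le1$, and $\Pi$ has smallest singular value $s>0$. Then, for every partial derivative $\partial^\beta$ of order $j\ge1$,*
$$|P(m)-\mu(\alpha)|\le C(1+Us)^{-q-1},\qquad |\partial^\beta P(m)|\le C(eU)^j(1+Us)^{-\min(j,q+1)}.$$

*Proof.* **Part I: Regularity of $g$.** Let $Q=s(\Pi'\Pi)^{-1/2}$ and $O=\Pi Q/s$. Then $Q$ has operator norm one and $O$ has orthonormal columns. For $u=(u_\gamma,u_\Pi)$ with $|u|\le1/2$,
$$(\Pi+su_\Pi)^+(\Pi\alpha+su_\gamma)=\alpha+Q(O+u_\Pi Q)^+(u_\gamma-u_\Pi\alpha).$$
The singular values of $O+u_\Pi Q$ lie in $[1/2,3/2]$. Hence $u\mapsto g(m+su)$ has derivatives up to order $q+1$ that are bounded on this ball, uniformly in $m$.

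For each integer $0\le N\le q+1$, the Taylor polynomial $p_N$ of degree $N-1$ of $g(m+\cdot)$, with $p_0=0$, therefore satisfies
$$|g(m+h)-p_N(h)|\le C(|h|/s)^N\quad\text{for all }h\in\mathbb R^D.\tag{B.1}$$
For $|h|\le s/2$ this is Taylor's theorem. For $|h|>s/2$, both the bounded function $g$ and each term of $p_N$ obey the bound separately.

**Part II: Smoothing.** The kernel $K$ has integral one and all its higher moments vanish. Using (B.1) with $N=q+1$, together with the boundedness of $g$, gives
$$|G(m)-\mu(\alpha)|\le C(1+Us)^{-q-1}.$$

Next, $\partial^\beta G(m)=U^j\int g(m-v/U)\,\partial^\beta K(v)\,dv$, and $\partial^\beta K$ annihilates polynomials of degree less than $j$. The Fourier transform of $\partial^\beta K$ is supported in the unit ball, and its derivatives of any fixed order are bounded by a polynomial in $j$. It follows that $\int(1+|v|)^{q+1}|\partial^\beta K(v)|\,dv\le C2^j$. Using (B.1) with $N=0$ and with $N=\min(j,q+1)$,
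$$|\partial^\beta G(m)|\le C(2U)^j(1+Us)^{-\min(j,q+1)}.$$

**Part III: Truncation.** The function $G$ is bounded and has spectrum in the ball of radius $U$. By Bernstein's inequality, its derivatives of order $l$ along unit vectors are bounded by $CU^l$.

Let $0\le j\le S$ and $r=S-j+1$. Since $|m|\le2$, Taylor's theorem gives
$$|\partial^\beta(G-P)(m)|\le CU^j\frac{(2U)^r}{r!}\le CU^je^{2eU-r}\le C(eU)^je^{-S/2}.$$
Because $Us\le S$, we have $e^{-S/2}\le C(1+Us)^{-q-1}$. Derivatives of $P$ of order above $S$ vanish. ∎

**Lemma 3.** *Assume (3.1), $1\le U\le T$ and $0\le\Lambda\le CU^2/T$. Let*
$$\Psi_i=\sum_{j\ge1}\frac{\Lambda^j}{j!}(1+Us_i)^{-2\min(j,q+1)}.$$
*Then $\bar E(1+Us_i)^{-q-1}\le CU^{-q}$ and $\bar E\Psi_i\le C\{T^{-1}\log(eT)+U^{-q}e^\Lambda\}$.*

*Proof.* For $p>0$,
$$\bar E(1+Us_i)^{-p}=p\int_0^\infty(1+x)^{-p-1}\Pr(s_i\le x/U)\,dx.$$
For $p>q$ this is at most $C_pU^{-q}$. For $p\le q$, bound the probability by $C(x/U)^p$ when $x\le U$ and by one otherwise. This gives $C_pU^{-p}\log(eU)$.

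The terms of $\bar E\Psi_i$ with $2j\le q$ therefore sum to at most $CT^{-1}\log(eT)$. The others sum to at most $CU^{-q}e^\Lambda$. ∎

We now combine the lemmas. Suppose that the $X_{it}$ are conditionally i.i.d. with variance at most $vI$, where $v/S\le C/T$, and that $1\le U\le S/11$. Since $(S)_j\ge(S/e)^j$, Lemmas 1 and 2 give $\mathrm{Var}_i(\hat\mu_i)\le C\Psi_i$ with $\Lambda=e^3DvU^2/S$. By Lemma 3, there is a constant $C_1$ such that the errors $e_i=\hat\mu_i-\mu(\alpha_i)$ satisfy
$$|\mathbb Ee_i|\le CU^{-q},\qquad \mathbb Ee_i^2\le C\{T^{-1}\log(eT)+U^{-q}e^{C_1U^2/T}\}.\tag{B.2}$$

### C. Least Favorable Populations

**Lemma 4.** *For every even $J\ge2$ there is a function $w:[-1,1]^q\to[-1,1]$ such that $\int wp=(\pi/J)^qp(0)$ for all polynomials $p$ of degree less than $J$.*

*Proof.* By taking products, it suffices to treat $q=1$. Let $w(x)=\sin(J\arcsin x)/(Jx)$. This function is even, and $|w|\le1$ because $|\sin J\theta|\le J|\sin\theta|$. We may assume that $p$ is even, so that $p(\sin\theta)=\sum_{l<J/2}c_l\cos2l\theta$. Using
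$$\sin(J\theta)\cot\theta=1+2\sum_{1\le l<J/2}\cos2l\theta+\cos J\theta,$$
we obtain
$$\int wp=\frac1J\int_{-\pi/2}^{\pi/2}\sin(J\theta)\cot\theta\;p(\sin\theta)\,d\theta=\frac\pi J\sum_lc_l=\frac\pi Jp(0).\qquad∎$$

**Lemma 5.** *For all $n\ge2$ and $T\ge1$ there are two populations in $\mathcal P$ with $V_\mu\ge c$ and*
$$\bar\mu_+-\bar\mu_-\ge c\{T\min(T,\log n)\}^{-q/2},$$
*whose laws for the whole panel are within $\frac38n^{-1/3}$ in total variation. If $T\le\log n$, these laws are equal.*

*Proof.* **Part I: Data given the type.** Let $L=4\sqrt D$. For $|m|\le2$, draw $z\in\{\pm1\}^k$ and $(y,x')\in\{\pm L\}^{d+1}$ with density $1+\langle m,W\rangle/L^2$ relative to the uniform distribution. This density lies in $[1/2,3/2]$.

Under the uniform distribution the entries of $W/L$ are centered and orthonormal. Hence $EW=m$ and $\mathrm{Var}_i(W)\le\frac32L^2I=24D\,I$. The moment condition holds when $m=(\Pi\alpha,\Pi)$.

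**Part II: Types.** Choose $\alpha^0$ and $\alpha^1$ in the open unit ball with $\mu(\alpha^1)>\mu(\alpha^0)$. After an orthogonal change of regressors, $\alpha^1-\alpha^0=(0,\dots,0,\rho)'$.

In both populations $\Pi$ is uniform on the unit ball. Write
$$\Pi=(\Pi_1,\ \Pi_1\zeta+Nu),$$
where $\Pi_1$ holds the first $d-1$ columns, $N$ is a measurably chosen orthonormal basis of their orthogonal complement, $\zeta\in\mathbb R^{d-1}$ and $u\in\mathbb R^q$. When $d=1$, simply $\Pi=u$. Put $\alpha^1(\zeta)=\alpha^0+\rho(-\zeta',1)'$. Then
$$\Pi\alpha^1(\zeta)-\Pi\alpha^0=\rho Nu.\tag{C.1}$$

For $r\le\varepsilon$, define the weak region
$$\mathcal W=\{|\Pi_1|\le\varepsilon,\ |\zeta|\le\varepsilon,\ u\in[-r,r]^q\}.$$
Fix $\varepsilon$ so small that, on $\mathcal W$, we have $|\Pi|\le1/2$, $|\alpha^1(\zeta)|\le1$ and $\mu(\alpha^1(\zeta))-\mu(\alpha^0)\ge c$. The Jacobian of the change of variables depends only on $\Pi_1$. Thus $\Pr(\mathcal W)$ is a positive constant times $r^q$. Given $\mathcal W$, the vector $u$ is uniform on its cube and independent of $(\Pi_1,\zeta)$.

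Let $J$ be the smallest even integer that is at least $\min(T,\log n)+1$. Let $r=c_2\sqrt{J/T}$, where $2c_2\le\varepsilon$ and $eqc_2^2\le1/16$. Since $J\le4T$, we have $r\le\varepsilon$.

Outside $\mathcal W$, let $\alpha$ equal $\alpha^0$ or $\alpha^1$ with equal probabilities. This ensures $V_\mu\ge c$. On $\mathcal W$, let $\alpha=\alpha^1(\zeta)$ with probability $\{1\pm w(u/r)\}/2$, and let $\alpha=\alpha^0$ otherwise. By Lemma 4,
$$\bar\mu_+-\bar\mu_-\ge c(r/J)^q\ge c(JT)^{-q/2},$$
which gives the stated separation.

**Part III: Distance.** Condition on $\mathcal W$ and on $(\Pi_1,\zeta)$. The two possible means $m^0(u)$ and $m^1(u)$ are affine in $u$. By (C.1) they have a common value $\bar m$ at $u=0$, and they stay within $\sqrt{2q}\,r$ of it.

The likelihood ratio of $T$ periods, for $m$ against $\bar m$, is
$$\mathcal R(m)=\sum_{A\subset\{1,\dots,T\}}\prod_{t\in A}\langle m-\bar m,V_t\rangle,\qquad V_t=\frac{W_t}{L^2+\langle\bar m,W_t\rangle}.$$
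Under $\bar m$ the $V_t$ are independent and centered, with $|V_t|\le1/2$.

The difference between the densities of the two populations, relative to the law under $\bar m$, is the average over $u$ of
$$w(u/r)\{\mathcal R(m^1(u))-\mathcal R(m^0(u))\}.$$
The terms with $|A|<J$ form a polynomial in $u$ of degree less than $J$ that vanishes at zero. By Lemma 4 they contribute nothing. If $T\le\log n$, then $J>T$ and no terms remain.

Otherwise $J\ge\log n+1$. The remaining terms of $\mathcal R$ are orthogonal, so their sum has squared $L^2$ norm at most
$$\sum_{j\ge J}\binom Tj(qr^2)^j\le\sum_{j\ge J}\Big(\frac{eTqr^2}{J}\Big)^j\le\sum_{j\ge J}16^{-j}.$$
The total variation distance for one individual is therefore at most $\frac32 4^{-J}$. For $n$ individuals it is at most $\frac38n^{1-\log4}\le\frac38n^{-1/3}$. ∎

### D. Proofs of Theorems 1 and 2

#### D.1. Proof of Theorem 1

Take $U^2=c_3T\min(T,\log n)$ with $c_3=\min\{1/121,\,1/(2C_1)\}$. If $U<1$, then $r_{nT}\ge c$ and a constant estimator suffices. Otherwise (B.2) gives
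$$\mathbb E(\hat\mu-\bar\mu)^2\le C\big(n^{-1}+U^{-2q}+n^{-1/2}U^{-q}\big)\le Cr_{nT}^2.$$

For the lower bound, Lemma 5 and Le Cam's two-point inequality give the second term of $r_{nT}$. For the first term, let $\alpha_i$ be independent of $\Pi_i$, equal to $\alpha^1$ with probability $1/2\pm c/\sqrt n$ and to $\alpha^0$ otherwise. The two-point inequality then gives $c/\sqrt n$, even if the $\alpha_i$ are observed.

Observationally equivalent populations have the same $\mathbb E\hat\mu_i$. For $T\ge11$, (B.2) with $U=T/11$ therefore gives $\Delta_T\le CT^{-q}$. Smaller $T$ are covered because $\mu$ is bounded. Lemma 5 with $n\ge e^T$ gives $\Delta_T\ge cT^{-q}$. ∎

#### D.2. Proof of Theorem 2

**Part (i), independent periods.** The rate condition implies $T\to\infty$. Take $c_0\le1/(4C_1)$. Then $U^{-q}e^{C_1U^2/T}\le U^{-1}T^{1/4}\to0$ and $\sqrt n\,U^{-q}\to0$.

By (B.2), $\mathbb Ee_i^2\to0$ and $\sqrt n\,\mathbb Ee_i\to0$, uniformly. Hence $n^{-1/2}\sum_ie_i\to_p0$ and $n^{-1}\sum_ie_i^2\to_p0$. The claims follow from the law of large numbers and the central limit theorem for the bounded variables $\mu(\alpha_i)$.

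**Part (i), mixing.** By the covariance inequality of Davydov (1968), Condition 3 makes the autocovariances of $W_{it}$ uniformly summable. The $X_{ij}$ therefore have mean $m_i$ and variance at most $(C/b)I$. Also $bS\ge T/3$ and $U\le S/11$ eventually. The preceding argument would apply if the $X_{ij}$ were conditionally independent.

Given the type, the total variation distance between their joint law and the product of their marginals is at most
$$\frac12\sum_{j=2}^S\sum_xE\big|\Pr(X_{ij}=x\mid X_{i1},\dots,X_{i,j-1})-\Pr(X_{ij}=x)\big|\le S\sum_x\min\{C_0a^b,\Pr(X_{i1}=x)\}.$$
Split the last sum at $|x|=T^{q+2}$. Counting lattice points inside and using Markov's inequality outside bounds the right side by
$$CS\{T^{(q+3)D}a^b+T^{-2q-4}\}.$$
This is $o(1/n)$, because $n\le T^{q+1}$ eventually and $b\ge\log^2T$. The joint law of all the types and all the $X_{ij}$ is thus within $o(1)$ of one with conditional independence, and the conclusions carry over.

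**Part (ii).** Pass to a subsequence with $n\ge c(T\log T)^q$. Along it, $n/(T\log n)^q$ is bounded away from zero, as is seen by treating $n\le T^{2q}$ and $n>T^{2q}$ separately. The populations of Lemma 5 then satisfy $\sqrt n(\bar\mu_+-\bar\mu_-)\ge c$.

If the normal limit held along both, $\Pr(\tilde\mu\le\bar\mu_+)$ would tend to $1/2$ under the first and have lower limit above $1/2$ under the second. This is impossible, since their total variation distance tends to zero. ∎

### E. Proof of Theorem 3

Let $\ell=\log(nT^{-k/2})$, which is of order $\log T$. Call a quantity *negligible* if it is $O(T^{-p})$ for every $p$.

For small $\varepsilon>0$, let $\chi$ satisfy $\chi(0)=1$ and have a smooth, even, nonnegative Fourier transform supported in $\{|\omega|\le\varepsilon\}$. Then $\chi$ is a real Schwartz function with $|\chi|\le1$.

#### E.1. Upper bound

**Part I: The polynomial.** Fix $\lambda>1$. Take $F(x)=F_0((1-\varepsilon)x)\chi(x)$, where $F_0$ nearly attains $\mathcal L_k$ and $\varepsilon$ is small. Then $F(0)=1$, $\hat F$ is smooth and supported in the unit ball, and $\int|F|\le\lambda\mathcal L_k$. Constants below may depend on $F$ and $\lambda$.

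Define
$$H(x)=-\int_0^1\nabla F(tx)\,dt,\qquad\text{so that}\qquad x'H(x)=1-F(x).$$
Let $U^2=\lambda^{-6}T\ell/\sigma^2$ and $J=\lfloor T^{3/4}\rfloor$. Let $A(\Pi)$ be the Taylor polynomial of $UH(U\Pi)$ of degree $J-1$ at zero. We use (3.2) with $P(\gamma,\Pi)=\gamma'A(\Pi)$.

On the unit ball, each partial derivative of order $l$ of $\omega\mapsto\omega^{\otimes j}$ has norm at most $j^l$. Fourier inversion and integration by parts therefore give
$$|\nabla^jF(x)|\le C(1+j)^{k+3}(1+|x|)^{-k-3}.$$
Since $\nabla^jH(x)=-\int_0^1t^j\nabla^{j+1}F(tx)\,dt$,
$$|\nabla^jH(x)|\le C\lambda^j(1+|x|)^{-\min(j+1,k+2)}.$$

The function $H$ is the Fourier transform of a finite vector measure on the unit ball. For $|\Pi|\le1$ and $j<J$, truncation thus changes the $j$th derivative of $UH(U\Pi)$ by at most
$$CU^{j+1}\frac{U^{J-j}}{(J-j)!}\le CU(\lambda U)^j\,\lambda^{-J}e^{\lambda U}.$$
The factor $\lambda^{-J}e^{\lambda U}$ is negligible because $U=o(J)$. Hence, for all $j\ge0$,
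$$|\nabla^jA(\Pi)|\le CU(\lambda U)^j(1+U|\Pi|)^{-\min(j+1,k+2)}.\tag{E.1}$$

**Part II: Bias.** Up to a negligible term, $E\hat\mu_i=\alpha_i\{1-F(U\Pi_i)\}$. Therefore
$$|\mathbb E\hat\mu-\bar\mu|\le(1+o(1))\lambda M\mathcal L_kU^{-k},\qquad \bar E(E\hat\mu_i)^2\le1+o(1).\tag{E.2}$$

**Part III: Variance.** Write $\xi_t=(\xi_t^y,\xi_t^x)$ and $v_i=E|\xi_t^y|^2$. Since $\xi_t^y=\alpha_i\xi_t^x+z_{it}\epsilon_{it}$, Condition 4 bounds every moment of $v_i$. Because $P$ is linear in $\gamma$,
$$\nabla^jP(m_i)[\xi_1,\dots,\xi_j]=\alpha_i\Pi_i'\nabla^jA(\Pi_i)[\xi_1^x,\dots,\xi_j^x]+\sum_{l=1}^j\xi_l^{y\prime}\,\nabla^{j-1}A(\Pi_i)[(\xi_t^x)_{t\ne l}].$$
By (E.1), the conditional $L^2$ norm of this expression is at most
$$C(1+\sqrt{v_i})(\lambda^2\sigma U)^j(1+U|\Pi_i|)^{-\min(j,k+1)}.$$
Eventually $(T)_j\ge(T/\lambda)^j$ for all $j\le J$. Lemma 1 then gives $\mathrm{Var}_i(\hat\mu_i)\le C(1+v_i)\Psi_i$, with $\Lambda=\lambda^5\sigma^2U^2/T=\ell/\lambda$.

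Choose $0<\delta<1/2$ such that eventually $e^\Lambda\le nT^{-k/2-2\delta}$. The event $\{v_i>T^\delta\}$ makes a negligible contribution to $\bar E[(1+v_i)\Psi_i]$, because $\Psi_i\le e^\Lambda\le n$. By Lemma 3,
$$n^{-1}\bar E\,\mathrm{Var}_i(\hat\mu_i)\le o(n^{-1})+CT^{-k-\delta}=o(n^{-1}+U^{-2k}).$$
Together with (E.2), this bounds the risk by $(1+o(1))(n^{-1}+\lambda^2M^2\mathcal L_k^2U^{-2k})$. Letting $\lambda\downarrow1$ gives the upper bound.

#### E.2. Lower bound

An individual with $\Pi_i=0$ need reveal nothing about $\alpha_i$. We use a bounded oscillating function to imitate an atom of such individuals.

**Part I: The dual function.** On the real integrable functions with spectrum in the unit ball, the functional $F\mapsto\mathcal L_kF(0)$ has norm one. By the Hahn–Banach theorem there is a real function $w_0$ with $|w_0|\le1$ and $\int w_0F=\mathcal L_kF(0)$ for all such $F$. The identity extends to complex $F$ by taking real and imaginary parts.

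Let $w=w_0\chi$. Then $|w|\le1$ and $w$ decays faster than any power. Taking $F(x)=\chi(x)e^{-\mathrm i\omega'x}$ shows that
$$\hat w(\omega)=\mathcal L_k\qquad(|\omega|\le1-\varepsilon).\tag{E.3}$$

**Part II: The populations.** Put
$$\sigma_0=(1-\varepsilon)\sigma,\qquad \eta^2=\frac{\sigma_0^2}{(1+\varepsilon)T},\qquad \rho^2=1+\varepsilon^2,\qquad \tau^2=\frac{(1+\varepsilon)\rho^2\ell}{(1-\varepsilon)^2},\qquad U=\frac\tau\eta.$$
Let $\Pi$ have density $M$ on a ball centered at zero. Call an individual weak if $|\Pi|\le T^{-1/4}$. This event has probability $p_T\to0$.

The populations are indexed by $\varsigma\in\{\pm1\}$ and $\bar a\in[-1,1]$, and always have $\alpha\in\{\pm1\}$. For an individual who is not weak, $\alpha$ has mean $\bar a$ given $\Pi$, and $(z_t,x_t,y_t)=(\Pi,1,\alpha)$. For a weak individual, $\alpha$ has mean $\varsigma w(U\Pi)$ given $\Pi$, $z_t$ is uniform on $\{\pm1\}^k$, and
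$$x_t=z_t'\Pi+\sigma_0e_{1t},\qquad y_t=\alpha z_t'\Pi+(\sigma_0/\varepsilon)e_{2t},$$
with independent standard normal errors.

For weak individuals, $\mathrm{Var}_i(z_tx_t)\le(\sigma_0^2+k|\Pi|^2)I$. Overall, $\mathbb E\exp|z_t\epsilon_t|\le1+C_\varepsilon p_T$. The populations therefore belong to $\mathcal Q$ for large $T$. By (E.3),
$$\bar\mu=(1-p_T)\bar a+\varsigma B_T,\qquad B_T=(1+o(1))M\mathcal L_kU^{-k}.\tag{E.4}$$
We reveal to the analyst which individuals are weak.

**Part III: The sign $\varsigma$ cannot be learned.** Let $Z$ be the $T\times k$ instrument matrix of a weak individual. By Hoeffding's inequality, $Z'Z\le(1+\varepsilon)TI$ for all weak individuals with probability tending to one.

On that event, with $\theta=\Pi/\eta$, the individual's data can be simulated from $Z$ and the independent vectors
$$X\sim N(\theta,I),\qquad Y\sim N(\alpha\varepsilon\theta,I).$$
Indeed, adding independent $N(0,\sigma_0^2I-\eta^2ZZ')$ vectors to $\eta ZX$ and $\eta ZY$ produces $(x_t)$ and $(\varepsilon y_t)$. It suffices to compare the laws of $(X,Y)$.

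Let $\phi$ be the standard normal density on $\mathbb R^k$. For $\alpha=\pm1$, make the rotation
$$X_\alpha=(X+\alpha\varepsilon Y)/\rho,\qquad Y_\alpha=(Y-\alpha\varepsilon X)/\rho.$$
The density of $(X,Y)$ given $(\alpha,\theta)$ is $\phi(X_\alpha-\rho\theta)\phi(Y_\alpha)$.

Put $R=T^{-1/4}/\eta$, which is of order $T^{1/4}$. The joint subdensity of being weak and observing $(X,Y)$ is $p_0+\varsigma\Gamma$, where
$$p_0=\frac{M\eta^k}2\sum_\alpha\phi(Y_\alpha)\int_{|\theta|\le R}\phi(X_\alpha-\rho\theta)\,d\theta,$$
$$\Gamma=\frac{M\eta^k}2\sum_\alpha\alpha\,\phi(Y_\alpha)\int_{|\theta|\le R}w(\tau\theta)\phi(X_\alpha-\rho\theta)\,d\theta.$$

Define
$$h(x)=\int_{\mathbb R^k}w(\tau\theta)\phi(x-\rho\theta)\,d\theta-\mathcal L_k\tau^{-k}\phi(x).$$
The product $\phi(X_\alpha)\phi(Y_\alpha)$ does not depend on $\alpha$, so the subtracted term cancels in the signed sum over $\alpha$. By the rapid decay of $w$ and $\phi$, we can write $\Gamma=\Gamma_1+\Gamma_2$, where $\int|\Gamma_2|$ is negligible and
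$$\Gamma_1=\frac{M\eta^k}2\sum_\alpha\alpha\,\phi(Y_\alpha)h(X_\alpha)1\{|X_\alpha|\le R/2\}.$$

Now $\hat h(\omega)=\tau^{-k}\{\hat w(\rho\omega/\tau)-\mathcal L_k\}e^{-|\omega|^2/2}$. By (E.3) it vanishes for $|\omega|^2\le(1+\varepsilon)\ell$. Plancherel's identity gives $\int h^2\le Ce^{-(1+\varepsilon)\ell}$.

The integral in $p_0$ is at least $c$ when $|X_\alpha|\le R/2$. By the Cauchy–Schwarz inequality,
$$\int\Gamma_1^2/p_0\le C\eta^k\int h^2\le Cn^{-1}e^{-\varepsilon\ell}.$$
Since $|\Gamma|\le p_0$, comparing $|\Gamma_1|$ with $|\Gamma_2|$ pointwise shows that $\Gamma^2/p_0\le4\Gamma_1^2/p_0+2|\Gamma_2|$.

The squared Hellinger distance between $\varsigma=1$ and $\varsigma=-1$ for one individual is at most $2\int\Gamma^2/p_0=o(1/n)$. The total variation distance $\mathrm{TV}$ for the whole panel therefore tends to zero, uniformly in $\bar a$.

**Part IV: Bayes risk.** Let $\varsigma$ be uniform on $\{\pm1\}$. Independently, let $(1+\bar a)/2$ have the Beta$(\sqrt n/2,\sqrt n/2)$ distribution. Under this prior, the Bayes risk for $\bar a$ from $n$ independent signs with mean $\bar a$ is $(1+\sqrt n)^{-2}$ (Hodges and Lehmann, 1950). The panel contains at most $n$ such signs.

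The likelihood factors into a function of $\bar a$ and a function of $\varsigma$, so the two are independent a posteriori. The expected posterior variance of $\varsigma$ is at least $1-\mathrm{TV}$. By (E.4), the Bayes risk for $\bar\mu$ is at least
$$\frac{(1-p_T)^2}{(1+\sqrt n)^2}+(1-\mathrm{TV})B_T^2=(1+o(1))\big(n^{-1}+M^2\mathcal L_k^2U^{-2k}\big).$$
The ratio $U^2\sigma^2/(T\ell)$ depends only on $\varepsilon$ and tends to one as $\varepsilon\downarrow0$. This completes the proof. ∎
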